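# A Short Uniqueness Proof for the Hint-guided Payment Mechanism under Its Pricing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hint-guided crowdsourcing, a worker may read a hint in exchange for a smaller reward. Han et al. (2019) proposed a multiplicative payment mechanism for this setting and claimed that incentive compatibility and a no-free-lunch axiom single it out at a critical margin $\epsilon_{\min}$. We give a short proof of this characterization for any numbers of questions and gold standard questions, with incentive compatibility expressed by their three pricing constraints, imposed on each question. Their mechanism is the unique solution if and only if the margin equals $\epsilon_{\min}$. The proof reads a worker's record as a base-four numeral and looks at the smallest counterexample. Both the word "unique" and the interpretation of incentive compatibility matter, because the original theorem is false as worded. In particular, at the confidence level used in their experiments, some unsure workers earn more by refusing even a perfect hint. For hints of known accuracy, the same argument identifies the mechanism that does induce the intended behavior on each question.

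## 1 Introduction

Machine learning depends on labeled data, and crowdsourcing supplies labels cheaply. However, workers who do not know an answer tend to guess. Han et al. (2019) addressed this by letting a worker open a hint. Their mechanism cancels the bonus after any mistake on a gold standard question, and multiplies it by a constant $\rho<1$ for each such question answered with a hint.

Their model has two parameters: the margin $\epsilon$ within which a worker counts as unsure, and the confidence $T$ that a hint guarantees. Their main result, Theorem 1 of their paper, says that the mechanism is incentive-compatible and satisfies a mild no-free-lunch axiom if and only if $\epsilon$ equals

$$\epsilon_{\min}=T-\sqrt{T^2-1/4}.$$

They present this result as establishing that the mechanism is unique.

That statement cannot be proved literally. Han et al. handle incentive compatibility through three pricing constraints, and their mechanism meets these at every $\epsilon\ge\epsilon_{\min}$. What holds only at $\epsilon_{\min}$ is uniqueness. If incentive compatibility instead means that the intended use of hints maximizes expected payment, then the "if" direction fails for $T>1/\sqrt2$. We therefore prove a corrected statement under each interpretation. Our contributions, all for independent questions and their range $T\in(5/8,1)$, are these.

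- Under the pricing constraints and the axiom, there is no mechanism below $\epsilon_{\min}$, exactly theirs at $\epsilon_{\min}$, and infinitely many above it (Theorem 1). Competing mechanisms need not be symmetric or multiplicative.
- Uniqueness follows from one smallest-counterexample argument (Lemma 1), which also handles the unknown positions of the gold standard questions.
- When hints have a known accuracy $q$ and incentives are required question by question, the original "if and only if" holds in the expected-payment sense exactly when $q=\sqrt{4T^2-1}$. For $0<\epsilon<q-1/2$, the only valid mechanism is multiplicative with hint factor $(1/2+\epsilon)/q$ (Theorem 2).

Section 2 reviews earlier proofs, and Section 3 fixes the model. Sections 4.1–4.3 contain the whole proof of Theorem 1. Section 4.4 treats the expected-payment interpretation, and Section 5 concludes.

## 2 Related Literature

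### 2.1 Multiplicative Mechanisms

Shah and Zhou (2016a) introduced the no-free-lunch axiom for workers who may skip questions, and showed that it leaves one incentive-compatible mechanism, which is a product. Related characterizations cover approval voting (Shah et al., 2015) and self-correction (Shah and Zhou, 2016b). The pattern of uniqueness at a smallest feasible margin comes from the latter paper. The setting, constraints, axiom and Algorithm 1 below are due to Han et al. (2019).

### 2.2 Uniqueness Proofs

The closest argument is that of Shah and Zhou (2016a, Theorem 3), which has three stages. First, a lemma proved in an appendix turns a worker's indifference into an identity for the payment function itself. Next, an induction using nonnegativity shows that any mistake forces the minimum payment. Finally, a second recursion computes the payments for records without mistakes. Frongillo and Kash (2021) rederived that theorem through convex geometry.

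We borrow from Shah and Zhou the idea of propagating the axiom through a linear identity in one question. However, we apply it to the difference of two mechanisms, and we use it only in expectation. A standard leading-term argument, with a suitable order on records, then replaces all three stages.

The arXiv text of Han et al. from which we worked contains no proofs, and we could not consult the journal version. Our comparison is therefore with the arguments above. Remark 1 explains how our proof applies to their setting as well.

## 3 Problem Setup

### 3.1 Hybrid-stage Setting

A worker answers $N$ binary questions. Her *confidence* $p\in[1/2,1)$ in a question is the probability she gives to the likelier label. Fix a margin $\epsilon\in[0,1/2)$. The *intended behavior* is to give that label directly if $p\ge1/2+\epsilon$. Otherwise she should open the hint and give the label that is then likelier.

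Each question ends in one of the states

$$\Sigma=\{\mathbb D_+,\mathbb D_-,\mathbb H_+,\mathbb H_-\}.$$

The letter records a direct or hinted answer, and the sign records whether it is correct. A *record* is a word over $\Sigma$. As in Shah and Zhou (2016a), the worker regards different questions as independent.

### 3.2 Model Assumption

**Assumption 1.** The gold standard is a uniformly random set $S$ of $G$ questions, hidden from the worker, where $1\le G\le N$. The worker maximizes her expected payment.

**Assumption 2.** After a hint, the worker's confidence is at least $T$, where $5/8<T<1$.

### 3.3 Payment Mechanism

A *mechanism* is a function $f$ on $\Sigma^G$ with prescribed minimum $\mu_{\min}$ and maximum $\mu_{\max}>\mu_{\min}$. Shifting and rescaling, we take these to be $0$ and $1$. A record $x\in\Sigma^N$ earns on average

$$\bar f(x)=\binom NG^{-1}\sum_{|S|=G}f(x_S),\tag{1}$$

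where $x_S$ is obtained by deleting the letters outside $S$.

A *context* for question $i$ specifies, for every other question $j$, a stage (direct or hinted) and a probability $\pi_j\in(0,1)$ of being correct. The *prices* $d_+,d_-,h_+,h_-$ in that context are the expected values of $\bar f$ when question $i$ is put in state $\mathbb D_+,\mathbb D_-,\mathbb H_+,\mathbb H_-$, respectively. Prices are linear in $f$ and, for fixed stages, polynomial in the $\pi_j$. When $N=G=1$, they are just the four values of $f$.

## 4 Hint-guided Payment Mechanism

### 4.1 Design Principles

Put

$$L(\epsilon)=\frac{1/2-\epsilon}{2T-1},\qquad U(\epsilon)=\frac{\epsilon}{1/2-\epsilon}.$$

**Definition 1 (Pricing Constraints).** A mechanism meets the pricing constraints if, for every question and context,

- (A) $d_+>d_-$, $\;h_+>h_-$ and $d_+>h_+$;
- (B) $h_+-h_-\le U(\epsilon)\,(d_+-d_-)$;
- (C) $h_+-h_-\ge L(\epsilon)\,(d_+-d_-)$.

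These are the conditions in Proposition 1 of Han et al., rearranged. They are written there for $N=G=1$, and imposing them in every context is our formalization for longer tasks. We do not use the assertion of that proposition.

**Definition 2 (Mild No-free-lunch Axiom).** A mechanism satisfies the axiom if it vanishes on every record without $\mathbb D_+$, except possibly $\mathbf h=(\mathbb H_+,\dots,\mathbb H_+)$.

### 4.2 The Multiplicative Mechanism

On $[0,1/2)$, the function $L$ is strictly decreasing and $U$ is strictly increasing. They meet where $\epsilon^2-2T\epsilon+1/4=0$, that is, at $\epsilon_{\min}$. Write

$$\rho=L(\epsilon_{\min})=U(\epsilon_{\min}).$$

Assumption 2 gives $L(1/4)<1=U(1/4)$. Hence $\epsilon_{\min}<1/4$ and $0<\rho<1$.

For $0<r<1$, define

$$f_r(a)=\prod_{j=1}^G g_r(a_j),\qquad g_r(\mathbb D_+)=1,\quad g_r(\mathbb H_+)=r,\quad g_r(\mathbb D_-)=g_r(\mathbb H_-)=0.$$

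> **Algorithm 1** (Han et al., 2019). On the gold standard record $a$, pay $f_\rho(a)$. In the original units, this is $\mu_{\min}+(\mu_{\max}-\mu_{\min})f_\rho(a)$.

**Proposition 1.** *Under Assumption 1, each $f_r$ with $0<r<1$ satisfies Definition 2. It satisfies Definition 1 if and only if $L(\epsilon)\le r\le U(\epsilon)$.*

*Proof.* Every record restricted by the axiom contains a mistake, so $f_r$ vanishes on it.

The state of question $i$ contributes a factor $g_r$ to the payment if $i\in S$, and has no effect otherwise. So in each context the prices have the form

$$d_-=h_-=b,\qquad d_+=b+K,\qquad h_+=b+rK.\tag{2}$$

Here $K>0$, because with positive probability $i\in S$ and all other answers are correct. Thus (A) holds, while (B) and (C) read $r\le U(\epsilon)$ and $r\ge L(\epsilon)$. ∎

### 4.3 No Other Compatible Mechanism

The next lemma shows that one linear identity among the prices is enough for uniqueness.

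**Lemma 1.** *Under Assumption 1, let $f$ be a mechanism satisfying Definition 2, and let $0<r<1$. Suppose there are constants $\alpha,\beta,\gamma$ such that the prices of both $f$ and $f_r$ obey*

$$d_+=\alpha d_-+\beta h_++\gamma h_-\tag{3}$$

*for every question and context. Then $f=f_r$.*

*Proof.* Let $u=f-cf_r$ with $c=f(\mathbf h)/r^G$, so that $u$ vanishes on every record without $\mathbb D_+$. By linearity, $u$ obeys (3). This is a polynomial identity in the $\pi_j$, so it also holds when they are all $0$ or $1$. Therefore, whenever $x_i=\mathbb D_+$, the value $\bar u(x)$ is a linear combination of the values of $\bar u$ at the three records obtained by changing $x_i$.

Read records as base-four numerals, with digits

$$\mathbb D_-=0,\qquad \mathbb H_-=1,\qquad \mathbb H_+=2,\qquad \mathbb D_+=3.$$

Deleting digits never increases the value of a numeral.

Suppose $u\ne0$, and let $a\in\Sigma^G$ be the smallest numeral with $u(a)\ne0$. Pad it with leading zeros to obtain $x\in\Sigma^N$. Every $x_S$ is at most $a$, and at least one equals $a$. By (1), $\bar u(x)$ is a positive multiple of $u(a)$, so $\bar u(x)\neq0$.

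On the other hand, $a$ must contain a digit $3$. Changing that digit in $x$ gives a numeral $y<a$. Then every $y_S<a$, so $\bar u(y)=0$. This holds for all three changes, so $\bar u(x)=0$, a contradiction.

Hence $f=cf_r$. Both mechanisms have maximum $1$, so $c=1$. ∎

We can now prove the characterization.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 is the unique mechanism satisfying Definitions 1 and 2 if and only if $\epsilon=\epsilon_{\min}$. For $\epsilon<\epsilon_{\min}$, no mechanism satisfies them. For $\epsilon>\epsilon_{\min}$, infinitely many do, including Algorithm 1.*

*Proof.* If $\epsilon<\epsilon_{\min}$, then $L(\epsilon)>U(\epsilon)$, so (B) and (C) contradict $d_+>d_-$.

If $\epsilon>\epsilon_{\min}$, then $L(\epsilon)<\rho<U(\epsilon)$. By Proposition 1, every $f_r$ with $r$ close enough to $\rho$ qualifies.

If $\epsilon=\epsilon_{\min}$, then $f_\rho$ qualifies by Proposition 1. For any qualifying mechanism, (B) and (C) combine into

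$$d_+=d_-+(h_+-h_-)/\rho .$$

By Lemma 1, that mechanism is $f_\rho$. ∎

**Remark 1.** Since (3) is polynomial, Lemma 1 needs it only when the $\pi_j$ lie in some open interval. Thus Theorem 1 is unchanged if Definition 1 is imposed only in contexts where the other answers have the intended confidence: at least $1/2+\epsilon$ if direct, and at least $T$ if hinted.

The lemma's proof also works in base three, with digits wrong $=0$, skipped $=1$ and correct $=2$. Indifference in expectation at the skipping threshold takes the place of (3), and the all-skipped record takes the place of $\mathbf h$. This gives the uniqueness argument for the mechanism of Shah and Zhou (2016a) without the three stages described in Section 2.2.

### 4.4 Incentives in Expected Payment

The pricing constraints do not imply that the intended behavior maximizes expected payment. We now examine that requirement directly.

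**Definition 3 (Threshold Compatibility).** A mechanism is threshold-compatible if, for every question, context and confidence $p$, the intended behavior on that question maximizes expected payment, strictly unless $p=1/2+\epsilon$.

From $\rho=U(\epsilon_{\min})$ and $1/4=2T\epsilon_{\min}-\epsilon_{\min}^2$, we get

$$\frac{1/2+\epsilon_{\min}}{\rho}=\frac{1/4-\epsilon_{\min}^2}{\epsilon_{\min}}=2(T-\epsilon_{\min})=\sqrt{4T^2-1}.\tag{4}$$

**Proposition 2.** *Under Assumptions 1 and 2, if $T>1/\sqrt2$ and $\epsilon=\epsilon_{\min}$, then Algorithm 1 is not threshold-compatible, however informative the hints are.*

*Proof.* By (4), we can choose $p$ with $\max(\rho,1/2)<p<1/2+\epsilon_{\min}$. A worker with this confidence is meant to open the hint. By (2), doing so earns at most $b+\rho K$, whereas answering directly earns $b+pK$. ∎

For example, Han et al. use $T=3/4$, which gives $\rho\approx0.618$ and $1/2+\epsilon_{\min}\approx0.691$. On a single question, a worker with confidence $2/3$ counts as unsure. Yet she expects $2/3$ from a direct answer and only $\rho$ from a perfect hint.

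To price hints correctly, the requester needs to know how much they help. The following assumption is ours and is used only in Theorem 2.

**Assumption 3.** There is a constant $q\in[T,1)$ such that a worker with confidence $p$ expects the label she favors after the hint to be correct with probability $\max(p,q)$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

1. *If $0<\epsilon<q-1/2$, the unique mechanism satisfying Definitions 2 and 3 is $f_r$ with $r=(1/2+\epsilon)/q$.*
2. *If $q=\sqrt{4T^2-1}$, Algorithm 1 satisfies Definitions 2 and 3 if and only if $\epsilon=\epsilon_{\min}$. For every other $q$, it violates Definition 3 at $\epsilon_{\min}$.*

*Proof.* Consider any $f_r$ with $0<r<1$. By (2), the likelier label pays more in either stage. A direct answer then earns $b+Kp$, and a hinted answer earns $b+Kr\max(p,q)$. So the worker strictly prefers the hint for $p<rq$, is indifferent at $p=rq$, and strictly prefers a direct answer for $p>rq$.

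This gives existence in part 1. It also gives part 2, since by (4) the switching point $\rho q$ equals $1/2+\epsilon_{\min}$ exactly when $q=\sqrt{4T^2-1}$.

For uniqueness in part 1, put $\tau=1/2+\epsilon\in(1/2,q)$. Letting $p$ approach $\tau$ from both sides in Definition 3 gives

$$\tau d_++(1-\tau)d_-=qh_++(1-q)h_-$$

for every question and context. This identity has the form (3), so Lemma 1 applies. ∎

**Remark 2.** One might weaken incentive compatibility to require only the likelier label in each stage. This does not rescue the original wording either. By (2), Algorithm 1 has that property for every $\epsilon$.

## 5 Conclusions

Under the pricing constraints and the mild no-free-lunch axiom, the hint-guided mechanism is the unique solution exactly at $\epsilon_{\min}$. At that margin two constraints merge into a linear identity, and a smallest counterexample in base four rules out every competitor. The same lemma characterizes the threshold-compatible mechanism for hints of known accuracy $q$ and margins $0<\epsilon<q-1/2$. We have not treated hints whose accuracy is known only to the worker.

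## References

Frongillo RM, Kash IA (2021) General truthfulness characterizations via convex analysis. Games and Economic Behavior 130. arXiv:1211.3043

Han B, Yao Q, Pan Y, Tsang IW, Xiao X, Yang Q, Sugiyama M (2019) Millionaire: a hint-guided approach for crowdsourcing. Machine Learning 108(5):831–858. Statements and numbering are cited from arXiv:1802.09172

Shah NB, Zhou D (2016a) Double or nothing: multiplicative incentive mechanisms for crowdsourcing. Journal of Machine Learning Research 17:1–52. Numbering is cited from arXiv:1408.1387

Shah NB, Zhou D (2016b) No oops, you won't do it again: mechanisms for self-correction in crowdsourcing. In: International Conference on Machine Learning, PMLR 48:1–10

Shah NB, Zhou D, Peres Y (2015) Approval voting and incentives in crowdsourcing. arXiv:1502.05696
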